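# Departing Bandits without User Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that loses dissatisfied users sees only a short, censored session from each of them. Departing bandits model this with finitely many hidden user types, drawn independently from a fixed prior. We remove both assumptions, and let every user have her own click and departure probabilities. We prove that polynomially many users suffice to learn the value of every adaptive policy whenever the population has polynomial covering numbers. This includes continuous populations of fixed dimension and power-law tails of any fixed exponent. It requires no features, separation or identifiability. We also obtain sublinear regret when the sequence of users is chosen by an oblivious adversary. Finally, we show that polynomial covering numbers are necessary for learning at all levels of user patience, even if the learner is shown the exact parameters of its training users.

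## 1 Introduction

Recommender systems (RSs) learn about a population through the sessions of its members. When dissatisfied users leave, these sessions are short, and their length depends on what is recommended. Ben-Porat, Cohen, Leqi, Lipton and Mansour (2022) formalized this as *departing bandits*. Each user has one of $M$ hidden types, which determines how likely she is to click on each category and to leave when she does not click.

Types are a modeling convenience. Consider a news site with a thousand topics, whose readers leave after a few dozen articles. Tastes vary continuously, a long tail of niches lies beyond the large groups, and the audience changes over time. No reader stays long enough for the site to measure her tastes. Can the site still learn what it could have learned from complete user profiles?

Rounding the population to $M$ types does not settle this question. The rounding error may decay as slowly as $M^{-0.01}$. In general, exploring with a misspecified $M$-dimensional model multiplies the error by $\sqrt M$, unless one uses exponentially many samples. Adding types would then make the guarantee worse.

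We show that departing bandits escape this barrier. The relevant quantity is the number of small clusters needed to cover all but a small fraction of the population. For any number of categories and uncertain, user-dependent departure, we prove three results.

- If these covering numbers are polynomial, then polynomially many users suffice to learn the values of all policies (Theorem 4.1).
- The same condition gives sublinear regret without any stochastic assumption on arrivals (Theorem 5.1).
- The condition characterizes the taste distributions that are learnable at all levels of patience. Complete profiles of the training users do not enlarge this class (Corollary 6.2).

The main idea is that running two experiments in succession on one user multiplies their success probabilities. The learner can therefore measure mean squared approximation errors over the hidden population, without identifying any user.

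Section 2 defines the model. Section 3 constructs a short list of experiments that certifies a hypothesized population. Sections 4 and 5 use it for random and arbitrary arrivals, and Section 6 gives the lower bounds. Full proofs are in the appendix. The guarantees are statistical, and we make no claim of polynomial running time.

### 1.1 Related Work

Ben-Porat et al. (2022) obtain $\tilde O(\sqrt T)$ regret for one type, and for two types with two categories and immediate departure. Keinan and Ben-Porat (2025) study planning with many types when the parameters are known.

The closest learning result is by Kwon et al. (2022). For latent bandits with $M$ types, $K$ arms and a fixed horizon $H$, they use $\mathrm{poly}(K)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes. The bound of Kwon et al. (2024) for latent MDPs is exponential in $M$. Polynomial bounds are available under observability (Liu et al. 2022), separation (Chen et al. 2024), or conditional queries (Liu and Moitra 2024). These works assume finitely many hidden states or finite rank. The misspecification barrier mentioned above is due to Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020).

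Our proofs borrow several ideas. Tests come from predictive state representations (Littman, Sutton and Singh 2001). Checking one-step extensions of a basis follows the learning of multiplicity automata (Beimel et al. 2000). Using positivity to propagate relations among moments is the idea behind flat extensions (Curto and Fialkow 1996). We also use the covering numbers of Dudley (1969), the sums of Shtarkov (1987), and the determinant potential of linear bandits (Abbasi-Yadkori, Pál and Szepesvári 2011).

Section 4 combines certificate-based learning (Hegedüs 1995) with multiplicative weights over a data universe (Hardt and Rothblum 2010). Section 5 uses the information argument of Russo and Van Roy (2016) and the minimax reduction of Bubeck et al. (2015). Its grouping of environments is close to that of Liu, Wei and Zimmert (2025).

## 2 Departing Bandits with a General Population

There are $K$ categories, and users arrive one at a time. When category $a$ is recommended, the user clicks with probability $P_a$, which yields reward 1. If she does not click, she departs with probability $\Lambda_a$. The learner observes clicks and departures. The parameters belong to the user, are hidden, and stay fixed during her session.

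We describe a user by her *profile* $x$, where
$$x_{a,1}=P_a,\qquad x_{a,0}=(1-P_a)(1-\Lambda_a).$$
These are the probabilities of staying with and without a click. The learner knows a number $H\ge2$ such that all profiles lie in
$$\mathcal X=\{x\in[0,1]^{2K}:\ x_{a,0}+x_{a,1}\le 1-1/H\text{ for all }a\}.$$
Thus $H$ bounds the expected session length. *Immediate departure* means that $x_{a,0}=0$ for all $a$.

A *population* is a probability measure $\mu$ on $\mathcal X$. We write $\mu(f)=\int f\,d\mu$ and $\|f\|_\mu=\mu(f^2)^{1/2}$. A policy $\pi:\{0,1\}^*\to[K]$ maps the current user's responses to a category. Its expected return is $V^\pi(x)\in[0,H]$, and $V^\pi(\mu)=\mu(V^\pi)$. If the learner uses $\pi_t$ on a user with profile $x_t$, its regret is
$$R_T=\sup_\pi\sum_{t=1}^T V^\pi(x_t)-\mathbb E\sum_{t=1}^T V^{\pi_t}(x_t).$$

The following quantity replaces the number of types.

**Definition 2.1.** A *cluster* is a Borel subset of $\mathcal X$ with $\ell_\infty$-diameter at most $\rho=1/(12KH)$. The *covering number* $M_\mu(\eta)$ is the least number of clusters whose union has $\mu$-mass at least $1-\eta$.

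Fix an accuracy $\varepsilon\in(0,1]$, and set
$$\ell=\lceil H\ln(2H/\varepsilon)\rceil,\qquad \alpha=\varepsilon/(40\ell).$$

**Definition 2.2.** For positive integers $M_1,M_2$, a population $\mu$ is *$(M_1,M_2)$-admissible* if

1. $M_\mu(\alpha^3)\le M_1$, or almost all users depart immediately; and
2. $M_\mu(\alpha^6/M_1^2)\le M_2$.

Every population is admissible for some $M_1,M_2$. If $M_\mu(\eta)$ is polynomial in $K,H,1/\eta$, then both can be taken polynomial in $K,H,1/\varepsilon$. The learner receives these two numbers, but nothing about the clusters themselves. The notation $\tilde O$ hides polylogarithmic factors in all parameters.

### 2.1 Examples

**Finitely many types.** The original model is admissible with $M_1=M_2=M$.

**Latent factors.** Suppose $x=\Phi(w)$, where $w\in[0,1]^d$ has an arbitrary distribution and $\Phi$ is an unknown map that is $C$-Lipschitz for $\ell_\infty$. We can take $M_1=M_2=\lceil12CKH\rceil^d$.

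**Long tails.** Suppose the population is a mixture of components, the $i$-th of which lies in one cluster and has weight at most $Ci^{-1-s}$. Then $M_\mu(\eta)\le\lceil(C/(s\eta))^{1/s}\rceil$. This is polynomial for every fixed $s>0$, including the range $s\le1/2$, where the tail mass $M^{-s}$ cannot absorb a factor $\sqrt M$.

**Outliers.** Under immediate departure, suppose $M$ clusters cover all but an $\alpha^6$ fraction of the users, and the rest are arbitrary. We can take $M_1=1$ and $M_2=M$. The tolerated fraction does not depend on $M$.

## 3 Certificates for Populations

This section develops the tool behind both learners. We use the parameters
$$\beta=\frac{\alpha}{30\ell M_1},\quad D=\Big\lceil\frac{3M_2}{\beta}\Big\rceil,\quad S=\Big\lceil8D\ln\frac1\beta\Big\rceil,\quad \zeta=\frac{\beta^2}{S+1},\quad J=(2K+1)^2(S+1)^2.$$

### 3.1 Tests

**Definition 3.1.** A *test* is a finite binary tree. Each internal node $u$ has a category $a(u)$ and children $u0,u1$. Each leaf is labeled 0 or 1.

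To run a test, start at the root, recommend the current node's category, and move to the child given by the reward. The outcome is the label of the leaf reached, or 0 if the user departs first. After reaching a leaf, recommend category 1 until she leaves.

For a test $f$, let $f(x)$ be the probability of outcome 1. Running it on one user from $\mu$ gives a Bernoulli sample with mean $\mu(f)$. Let $f_u$ be the subtest rooted at $u$, and let $p_x(u)$ be the probability of reaching $u$. Then
$$f_u(x)=x_{a(u),0}\,f_{u0}(x)+x_{a(u),1}\,f_{u1}(x).\tag{1}$$
Let $\mathcal F$ be the finite set of tests of depth at most $\ell$.

**Observation 3.2.**

1. The constant 1 and the coordinates $x_{a,o}$ are tests. A product of two tests is a test, of depth at most the sum of their depths.
2. A test of depth $j$ is $2j$-Lipschitz for $\ell_\infty$.
3. The expected return $V_\ell^\pi$ from the first $\ell$ iterations is a sum of $\ell$ tests in $\mathcal F$, and $0\le V^\pi-V_\ell^\pi\le\varepsilon/2$.

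### 3.2 Covers

A *cell* is a set $\{x\in\mathcal X:\|x-y\|_\infty\le2\rho\}$ with center $y\in\mathcal X\cap\rho\mathbb Z^{2K}$. Every cluster lies in a cell: round one of its members down to the grid.

A *cover* is a pair $(G_1,G_2)$. The set $G_1$ is a union of at most $M_1$ cells, or the set of all profiles with immediate departure. The set $G_2$ is a union of at most $M_2$ cells. A population $\mu$ *fits* the cover if
$$\mu(G_1^c)\le\alpha^2,\qquad \mu(G_2^c)\le\alpha^4/M_1^2.$$
Every admissible population fits some cover.

The two sets have different roles. A test has exponentially many nodes, and $G_1$ limits their total influence.

**Lemma 3.3.** For every $f\in\mathcal F$,
$$\sum_{u\text{ internal}}\ \sup_{x\in G_1}p_x(u)\le\ell M_1.$$

The set $G_2$ limits the number of directions in which tests can vary.

**Lemma 3.4.** There are functions $\phi_1,\dots,\phi_D:\mathcal X\to[-1,1]$, depending only on $G_2$ and vanishing outside it, with the following property. For every average $F$ of tests, some $c\in[-1,1]^D$ satisfies $|F-\sum_i c_i\phi_i|\le\beta/2$ on $G_2$.

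The learner does not know these functions.

### 3.3 The Certificate

Let $\nu$ be any finitely supported population, which we view as a hypothesis. For a list $B$ of tests, define
$$\mathrm{err}_B(f)^2=\min_{c\in\mathbb R^B}\Big\{\Big\|f-\sum_{b\in B}c_b\,b\Big\|_\nu^2+\beta^2\|c\|_2^2\Big\}.$$
Start with $B=(1)$. As long as some $f\in\mathcal F$ has $\mathrm{err}_B(f)>5\beta$, append the first such test, stopping after at most $S$ additions. Then set
$$B^+=B\cup\{x_{a,o}\,b:\ a\in[K],\ o\in\{0,1\},\ b\in B\},\qquad \mathrm{Cert}(\nu)=\{bb':\ b,b'\in B^+\}.$$
The certificate consists of at most $J$ tests of depth at most $2\ell+2$. Constructing it requires no users.

**Theorem 3.5.** Suppose $\mu$ fits a cover, and $|\mu(m)-\nu(m)|\le\zeta$ for all $m\in\mathrm{Cert}(\nu)$. Then $|\mu(f)-\nu(f)|\le4\alpha$ for all $f\in\mathcal F$.

*Proof sketch.* Lemma 3.4 forces the construction to stop early, so $B$ approximates every test under $\nu$. Substituting these approximations into (1) leaves a small residual at each node. The squared residuals are combinations of certificate tests, so they are also small under $\mu$. Lemma 3.3 sums their effect over the tree. ∎

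The approximation error $\beta$ is multiplied by $\ell M_1$, but never by the dimension $D$. We can therefore fix $M_1$ first, and then enlarge $M_2$ until the error is small enough. This is how the misspecification barrier is avoided.

## 4 Random Arrivals

In this section, profiles are drawn independently from $\mu$. The learner keeps a hypothesis and checks its certificate. A failed check identifies a test on which the hypothesis is wrong, and the learner corrects it.

Let $\mathcal N=\mathcal X\cap\kappa\mathbb Z^{2K}$ with $\kappa=\zeta/(16(\ell+1))$. For a confidence parameter $\delta\in(0,1)$, set
$$Q=\lfloor8\zeta^{-2}\ln|\mathcal N|\rfloor+1,\qquad n_0=\lceil8\zeta^{-2}\ln(2QJ/\delta)\rceil.$$

**Algorithm 1: Certify or Correct**

1. Let $\nu$ be uniform on $\mathcal N$.
2. Repeat at most $Q$ times:
   - Run each $m\in\mathrm{Cert}(\nu)$ on $n_0$ new users, and let $\hat m$ be its average outcome.
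   - If $|\hat m-\nu(m)|\le3\zeta/4$ for all these tests, return $\nu$.
   - Otherwise choose a violating $m$, let $\sigma=\mathrm{sign}(\hat m-\nu(m))$, and update $\nu(x)\propto\nu(x)e^{\sigma\zeta m(x)}$.
3. Return $\nu$.

**Theorem 4.1.** Algorithm 1 uses
$$\tilde O\big(K^3M_2^6\,(H^2M_1/\varepsilon)^{14}\big)$$
users. If $\mu$ is $(M_1,M_2)$-admissible, then with probability at least $1-\delta$ its output satisfies
$$\sup_\pi|V^\pi(\nu)-V^\pi(\mu)|\le\varepsilon.$$
In particular, an optimal policy for $\nu$ is $2\varepsilon$-optimal for $\mu$.

The bound is polynomial in all the examples of Section 2.1, for fixed $C$, $d$ and $s$. For latent factors, the dimension $d$ does not enter the exponent of $1/\varepsilon$.

## 5 Arbitrary Arrivals

We now let an adversary fix $x_1,\dots,x_T$ in advance, so past users need not resemble future ones. Theorem 3.5 still applies, because it makes no assumption on the hypothesis $\nu$. In particular, $\nu$ may be a Bayesian prediction that mixes many different covers.

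**Theorem 5.1.** For every $T,\varepsilon,M_1,M_2$, there is a randomized learner such that
$$R_T\le2\varepsilon T+\tilde O\big(K^3M_2^5\,(H^2M_1/\varepsilon)^{10}\big)$$
on every sequence whose empirical distribution is $(M_1,M_2)$-admissible.

If the users lie in $M$ unknown clusters, taking $\varepsilon=T^{-1/11}$ gives regret $\tilde O(\mathrm{poly}(M,K,H)\,T^{10/11})$. More generally, any fixed polynomial bound on the covering numbers gives regret $\mathrm{poly}(K,H)\,T^{1-c}$, where $c>0$ depends on its degree.

## 6 Characterizing the Learnable Populations

For the converse, we separate tastes from patience. A *taste distribution* $\mathcal P$ is a distribution of click probabilities on $[0,1/2]^K$. Let $N_{\mathcal P}(\theta)$ be the least number of sets of $\ell_\infty$-diameter at most $\theta$ that cover mass at least $1-\theta$.

An *extension* of $\mathcal P$ is a population on $K+2$ categories whose first $K$ click probabilities have law $\mathcal P$. Its remaining parameters, namely two click probabilities and all departure probabilities, jointly take at most two values.

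**Theorem 6.1.** For every $\mathcal P$ and $\theta\in(0,1/2]$ with $N_{\mathcal P}(\theta)\ge2$, there is $H=\mathrm{poly}(K,1/\theta)$ with the following property. Any learner that uses at most $(N_{\mathcal P}(\theta)-1)/2$ users outputs, on some extension, a policy with expected suboptimality at least $\theta H/8$. This holds even if it knows $\mathcal P$ and sees the profiles of those users.

Let $\mathcal P_K$ be a taste distribution for each $K$. A learner *learns* this family if, on every extension, it outputs an $\varepsilon$-optimal policy with probability $1-\delta$ from $\mathrm{poly}(K,H,1/\varepsilon,1/\delta)$ random users.

**Corollary 6.2.** The following are equivalent.

1. $N_{\mathcal P_K}(\theta)\le\mathrm{poly}(K,1/\theta)$.
2. Algorithm 1, with polynomially bounded $M_1,M_2$ and followed by planning, learns the family.
3. Some learner that knows $\mathcal P_K$ and sees the profiles of its training users learns the family.

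*Proof.* For each of the two values of the remaining parameters, the profile is a 1-Lipschitz function of the tastes. So every extension has $M_\mu(\eta)\le2N_{\mathcal P_K}(\min(\eta,\rho))$, and Theorem 4.1 shows that (1) implies (2). Clearly (2) implies (3).

Under (3), take $H$ from Theorem 6.1, whose construction has $\theta H\ge32$. With $\varepsilon=1$ and $\delta=\theta/32$, the expected suboptimality is at most $1+\theta H/32<\theta H/8$. The learner must therefore use more than $(N_{\mathcal P_K}(\theta)-1)/2$ users, which gives (1). ∎

The cluster diameter in Definition 2.1 must shrink polynomially with $K$, even for short sessions.

**Proposition 6.3.** Let $H=4$, $1\le k\le K$ and $0<\theta\le1/4$. Suppose a learner estimates all policy values with error less than $\theta^k/2$, with probability at least $2/3$, on every population with immediate departure and support of diameter at most $2\theta$. Then it uses more than $\binom Kk/4^{k+1}$ users.

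Taking $\theta=K^{-o(1)}$ and $k$ a large constant shows that no polynomial bound as in Theorem 4.1 can hold for clusters of diameter $K^{-o(1)}$.

## 7 Conclusions and Discussion

Learning in departing bandits requires neither finitely many types nor a fixed prior. Polynomial covering numbers suffice, and they are necessary in the sense of Corollary 6.2.

Three questions remain. First, our exponents are large, and we do not recover the $\sqrt T$ rates known for one or two types. Second, the characterization ranges over all patience levels. For one fixed $H$, the covering condition is sufficient, but we do not claim that it is necessary. Third, under uncertain departure, the fraction of arbitrary outliers that we tolerate decreases with $M_1$. We do not know whether this dependence can be removed, as it can under immediate departure.

## A Certificates: Proofs from Section 3

### A.1 Proof of Observation 3.2

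The constant 1 is a leaf, and $x_{a,o}$ is a test of depth one. To obtain $fg$, replace each leaf of $f$ labeled 1 by a copy of $g$. By (1), the new test has value $f(x)g(x)$.

For part 2, equation (1) gives
$$|f_u(x)-f_u(y)|\le2\|x-y\|_\infty+\max_o|f_{uo}(x)-f_{uo}(y)|,$$
and the claim follows by induction on the depth.

For part 3, the event of a click at iteration $j$ under $\pi$ is a test of depth $j$. Its probability is at most $(1-1/H)^j$. The terms with $j>\ell$ sum to at most $He^{-\ell/H}\le\varepsilon/2$. ∎

### A.2 Proof of Lemma 3.3

On a cell with center $y$, the probability $p_x(u)$ is at most the product of the factors $y_{a,o}+2\rho$ along the path to $u$. For every $a$,
$$y_{a,0}+y_{a,1}+4\rho\le1.$$
So these products sum to at most 1 over the nodes of any one depth. Sum over the $\ell$ possible depths of internal nodes and over the cells.

Under immediate departure, only the all-click node at each depth can be reached. The sum is then at most $\ell$. ∎

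### A.3 Proof of Lemma 3.4

Fix a cell with center $y$, and view $F$ as a polynomial in $z=2H(x-y)$. For complex $z$ with $\|z\|_\infty\le1$, we have $|x_{a,0}|+|x_{a,1}|\le1$ for every $a$. Induction on (1) shows that every test has modulus at most 1 on this polydisc. The same holds for $F$.

By Cauchy's estimates, every coefficient of $F$ lies in $[-1,1]$. The one-variable estimate along the line through $z$ also bounds the homogeneous part of degree $j$ by $\|z\|_\infty^j$. On the cell, $\|z\|_\infty\le4H\rho=1/(3K)$.

Let $k$ be the least integer with $(3K)^{-k}\le\beta/3$. Dropping all terms of degree at least $k$ changes $F$ on the cell by at most
$$\sum_{j\ge k}(3K)^{-j}\le\beta/2.$$
The number of remaining monomials is at most $(2K+1)^{k-1}\le(3K)^{k-1}<3/\beta$.

Assign each point of $G_2$ to the first cell containing it. For each cell, multiply its monomials by the indicator of the points assigned to it. This gives at most $D$ functions, which we pad with zeros. ∎

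### A.4 Proof of Theorem 3.5

If $h=\sum_{b\in B^+}c_b\,b$, then the assumption and the fact that $1\in B$ give
$$|\mu(h)-\nu(h)|\le\zeta\|c\|_1,\qquad |\mu(h^2)-\nu(h^2)|\le\zeta\|c\|_1^2.\tag{2}$$

**Step 1: Fewer than $S$ tests are added.** Suppose that $b_1,\dots,b_S$ are added. Let $\Gamma_\nu$ and $\Gamma_\mu$ be their Gram matrices under $\nu$ and $\mu$.

The $i$-th successive Schur complement of $\beta^2I+\Gamma_\nu$ equals $\beta^2+\mathrm{err}_{(b_1,\dots,b_{i-1})}(b_i)^2$. Omitting the constant test cannot decrease the error, so this exceeds $26\beta^2$. Hence
$$\ln\det(I+\Gamma_\nu/\beta^2)\ge S\ln26>3.25\,S.\tag{3}$$

Let $W$ be the span of the functions in Lemma 3.4. In $L^2(\mu)$, the squared distance from any test to $W$ is at most
$$\beta^2/4+\alpha^4/M_1^2\le\beta^2,$$
where we used $\alpha\le1/(40\ell)$. Projecting onto $W$ and its orthogonal complement writes $\Gamma_\mu=\Gamma'+\Gamma''$. Both matrices are positive semidefinite, and
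$$\mathrm{rank}\,\Gamma'\le D,\qquad \mathrm{tr}\,\Gamma'\le S,\qquad \mathrm{tr}\,\Gamma''\le S\beta^2.$$

The entries of $\Gamma_\nu-\Gamma_\mu$ are at most $\zeta$ in absolute value, so $\Gamma_\nu\preceq\Gamma_\mu+\beta^2I$. For positive semidefinite $X,Y$, concavity gives $\ln\det(I+X+Y)\le\ln\det(I+X)+\mathrm{tr}\,Y$. Taking $X=\Gamma'/\beta^2$ and $Y=\Gamma''/\beta^2+I$ yields
$$\ln\det(I+\Gamma_\nu/\beta^2)\le D\ln\Big(1+\frac{S}{D\beta^2}\Big)+2S\le2D\ln\frac1\beta+3S\le3.25\,S.$$
This contradicts (3). Therefore $\mathrm{err}_B(f)\le5\beta$ for every $f\in\mathcal F$.

**Step 2: Residuals are small under $\mu$.** Fix $f\in\mathcal F$. For each internal node $u$, let $g_u$ be the combination of tests in $B$ attaining $\mathrm{err}_B(f_u)$. At a leaf, let $g_u=f_u\in\{0,1\}$. Put $e_u=g_u-f_u$.

At every node, $\|e_u\|_\nu\le5\beta$. The coefficients of $g_u$ have $\ell_2$-norm at most 5, and hence $\ell_1$-norm at most $5\sqrt{S+1}$.

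For an internal node $u$ with category $a$, define
$$r_u=g_u-x_{a,0}\,g_{u0}-x_{a,1}\,g_{u1}=e_u-x_{a,0}\,e_{u0}-x_{a,1}\,e_{u1}.\tag{4}$$
The two expressions agree by (1). The first shows that $r_u$ is a combination of $B^+$ whose coefficients have $\ell_1$-norm at most $15\sqrt{S+1}$. The second shows that $\|r_u\|_\nu\le15\beta$. By (2),
$$\mu(r_u^2)\le225\beta^2+225(S+1)\zeta=450\beta^2.$$
Thus $\mu(|r_u|)\le22\beta$.

**Step 3: Summing the residuals.** Let $g$ be the approximation at the root. Since $e_u=0$ at the leaves, unrolling (4) gives, for every profile $x$,
$$g(x)-f(x)=\sum_{u\text{ internal}}p_x(u)\,r_u(x).$$
Lemma 3.3 now implies
$$\int_{G_1}|g-f|\,d\mu\le22\beta\ell M_1.$$

By (2), $\mu(g^2)\le(1+5\beta)^2+25\beta^2\le4$, so $\|g-f\|_\mu\le3$. The Cauchy–Schwarz inequality gives
$$\int_{G_1^c}|g-f|\,d\mu\le3\alpha.$$

Finally, $|\mu(g)-\nu(g)|\le5\sqrt{S+1}\,\zeta\le\beta$ and $|\nu(g)-\nu(f)|\le5\beta$. Altogether,
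$$|\mu(f)-\nu(f)|\le22\beta\ell M_1+3\alpha+6\beta\le4\alpha.\qquad∎$$

## B Random Arrivals: Proof of Theorem 4.1

The algorithm computes at most $QJ$ averages, each from new users. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy $|\hat m-\mu(m)|\le\zeta/4$. Assume this event.

If the algorithm returns during step 2, then $|\mu(m)-\nu(m)|\le\zeta$ on $\mathrm{Cert}(\nu)$. Theorem 3.5 and Observation 3.2 give, for every policy,
$$|V^\pi(\mu)-V^\pi(\nu)|\le4\alpha\ell+\varepsilon/2\le\varepsilon.$$

It remains to bound the number of updates. Let $\mu'$ be obtained from $\mu$ by rounding profiles down to $\mathcal N$. By Observation 3.2, rounding changes every certificate test by at most $4(\ell+1)\kappa=\zeta/4$. At an update, we therefore have $\sigma(\mu'(m)-\nu(m))\ge\zeta/4$.

Let $\nu^+$ be the updated hypothesis. Hoeffding's lemma gives
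$$\mathrm{KL}(\mu'\|\nu)-\mathrm{KL}(\mu'\|\nu^+)=\sigma\zeta\mu'(m)-\ln\nu(e^{\sigma\zeta m})\ge\frac{\zeta^2}4-\frac{\zeta^2}8=\frac{\zeta^2}8.$$
The divergence starts at no more than $\ln|\mathcal N|$ and stays nonnegative. So there are fewer than $Q$ updates, and the algorithm returns during step 2.

The number of users is at most
$$QJn_0=\tilde O(K^3S^6\beta^{-8})=\tilde O(K^3M_2^6\beta^{-14}),$$
and $1/\beta=1200\,\ell^2M_1/\varepsilon$. ∎

## C Arbitrary Arrivals: Proof of Theorem 5.1

**Reduction to a prior.** Restrict the learner to two kinds of moves. It may run a test of depth at most $2\ell+2$ and retain only the outcome. Alternatively, it may run a policy that recommends category 1 after iteration $\ell$, and retain no feedback.

There are finitely many deterministic strategies of this form, and regret is bounded. By the minimax theorem, it suffices to bound the expected regret for each finitely supported prior on admissible sequences, using a learner that knows the prior.

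**A short description of the sequence.** For each sequence, fix a cover $(G_1,G_2)$ that misses at most $\alpha^3T$ and $\alpha^6T/M_1^2$ users, respectively.

Given $G_2$, apply Lemma 3.4 to $V_\ell^\pi/\ell$ and round the coefficients down to multiples of $\beta/D$. This divides the policies into at most $(3D/\beta)^D$ classes. Within a class, the functions $V_\ell^\pi$ differ by at most $2\ell\beta$ on $G_2$. Fix one representative of each class.

Let $\bar\pi$ represent the class of a maximizer of $\sum_tV_\ell^\pi(x_t)$. Then
$$\sup_\pi\sum_tV^\pi(x_t)\le\sum_tV_\ell^{\bar\pi}(x_t)+T\Big(\frac\varepsilon2+2\ell\beta+H\alpha^6\Big)\le\sum_tV_\ell^{\bar\pi}(x_t)+0.6\,\varepsilon T.\tag{5}$$
There are at most $(12KH+1)^{2K}$ cells. So the random variable $U=(G_1,G_2,\bar\pi)$ has entropy at most
$$\mathcal E=2K(M_1+M_2)\ln(14KH)+D\ln(3D/\beta).$$

**The learner.** Let $\nu_t$ be the conditional law of $x_t$ given the past moves and retained outcomes. With probability $\gamma=\varepsilon/H$, run a uniformly random test from $\mathrm{Cert}(\nu_t)$. Otherwise run a policy maximizing $V_\ell^\pi(\nu_t)$. The expected return from user $t$ is at least
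$$\mathbb E\max_\pi V_\ell^\pi(\nu_t)-\varepsilon.\tag{6}$$

**Its regret.** Let $\mu_t$ be the conditional law of $x_t$ given the same past and $U$. Then $\mathbb EV_\ell^{\bar\pi}(x_t)=\mathbb EV_\ell^{\bar\pi}(\mu_t)$.

Call round $t$ *exceptional* if $\mu_t$ does not fit $(G_1,G_2)$. Call it *informative* if $|\mu_t(m)-\nu_t(m)|>\zeta$ for some $m\in\mathrm{Cert}(\nu_t)$. In every other round, Theorem 3.5 gives
$$V_\ell^{\bar\pi}(\mu_t)\le\max_\pi V_\ell^\pi(\nu_t)+\varepsilon/10.\tag{7}$$

By the choice of the cover,
$$\sum_t\mathbb E\mu_t(G_1^c)\le\alpha^3T,\qquad \sum_t\mathbb E\mu_t(G_2^c)\le\alpha^6T/M_1^2.$$
Markov's inequality bounds the expected number of exceptional rounds by $2\alpha T$. They cost at most $2\alpha HT\le\varepsilon T/20$.

When test $m$ is run, its outcome has mean $\nu_t(m)$ given the past, and mean $\mu_t(m)$ given also $U$. By Pinsker's inequality, the conditional mutual information between $U$ and round $t$ is at least
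$$\frac{2\gamma\zeta^2}{J}\,\Pr[t\text{ is informative}].$$
By the chain rule, these quantities sum to at most $\mathcal E$. So the expected number of informative rounds is at most $\mathcal EJ/(2\gamma\zeta^2)$, and each costs at most $H$.

Combining these bounds with (5)–(7), the expected regret is at most
$$2\varepsilon T+\frac{H^2\mathcal EJ}{2\varepsilon\zeta^2}=2\varepsilon T+\tilde O\Big(\frac{H^2K^3M_2^5}{\varepsilon\beta^9}\Big).$$
Substituting $\beta$ proves the theorem. ∎

## D Learnable Populations: Proofs from Section 6

### D.1 Proof of Theorem 6.1

Set
$$\gamma=\frac{\theta^2}{96K},\qquad k=\Big\lceil\gamma^{-2}\ln\frac{96K}\theta\Big\rceil,\qquad H_0=\frac{48Kk}\theta,\qquad H=\frac{32H_0}\theta.$$

**The extensions.** Partition the taste space by a grid of side $\theta$ with a uniformly random shift. Any fixed point is within $\gamma$ of a grid hyperplane with probability at most $2K\gamma/\theta=\theta/48$. Fix a shift for which such points have $\mathcal P$-mass at most $\theta/48$.

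Give each box an independent uniform label in $\{K+1,K+2\}$. A user's label is that of her box. On the first $K$ categories, let $\Lambda_a=1/H_0$. On the two extra categories, let $\Lambda_a=1$. Her click probability is $1-1/H$ on her label and 0 on the other extra category. Every labeling defines an extension with profiles in $\mathcal X$.

**The optimal value.** A policy that knows the labeling can recommend each original category $k$ times, locate the box of the empirical click rates, and then recommend its label forever. It succeeds unless one of three events occurs:

- The user's tastes are within $\gamma$ of a grid hyperplane.
- Some empirical rate has error at least $\gamma$.
- The user departs during the first $Kk$ iterations.

Each event has probability at most $\theta/48$, the second by Hoeffding's inequality. So the optimal value is at least $(1-\theta/16)(H-1)$.

**The learner's value.** For a fixed user, the expected number of clicks on $a$ equals $P_a/(\Lambda_a(1-P_a))$ times the probability of departing on $a$. Indeed, both quantities are proportional to the expected number of recommendations of $a$.

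This ratio is at most $H_0$ on the original categories and equals $H-1$ on the user's label. The wrong extra category ends the session without reward. Hence every policy has value at most
$$H_0+(H-1)\Pr[\text{the first extra category recommended is the user's label}].$$

Let $N=N_{\mathcal P}(\theta)-1$. At most $N$ boxes have mass at least $1/N$, so they cover less than $1-\theta$. The lighter boxes therefore have total mass greater than $\theta$. With at most $N/2$ training users, each light box is unvisited with probability at least $1/2$.

So a new user falls in an unvisited box with probability at least $\theta/2$. On that event, her label is independent of the learned policy and of her responses on the original categories. Averaged over labelings, the probability in the last display is thus at most $1-\theta/4$.

The average suboptimality is at least
$$\frac{3\theta}{16}(H-1)-H_0\ge\frac{\theta H}8,$$
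and some labeling attains this bound. ∎

### D.2 Proof of Proposition 6.3

Let $P_a=1/2+\theta\sigma_a$ with $\sigma\in\{-1,1\}^K$, and let departure be immediate. Under $\mu_0$, the signs are independent and uniform. For a set $A$ of $k$ categories, let $\mu_A$ be $\mu_0$ conditioned on $\prod_{a\in A}\sigma_a=1$.

Consider a policy that first recommends each category of $A$ once. Its value is a multilinear polynomial in $\sigma$ with nonnegative coefficients. The difference between its means under $\mu_A$ and $\mu_0$ is the coefficient of $\prod_{a\in A}\sigma_a$, which is at least $\theta^k$.

Draw each user's signs only when the corresponding categories are first recommended. The interactions under $\mu_0$ and $\mu_A$ can then be coupled to agree until some user has been recommended every category of $A$.

A session of length $n$ covers at most $\binom nk$ sets $A$. Session lengths are dominated by a geometric variable with parameter $1/4$, for which $\mathbb E\binom nk\le4^k$. With at most $\binom Kk/4^{k+1}$ users, some $A$ is therefore covered with probability at most $1/4$ under $\mu_0$.

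For this $A$, the learner's two output distributions are within total variation distance $1/4$. No output is accurate for both populations, so the learner cannot succeed on both with probability $2/3$. ∎
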